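```latex
\documentclass[amsmath,amssymb,pre,12pt]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\cml}{c^{\mathrm{ML}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Noise floor of least-action inference for weakly noisy,
observable dynamics with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


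\begin{abstract}
A standard way to learn a noisy nonlinear system from measurements of
some of its variables is to minimize one action over the hidden
trajectory and the parameters together. It has been argued that the
parameter error then falls like $T^{-1/2}$ with the record length $T$,
so that noise sets no limit on the accuracy. The chaotic case was left
open. We settle the question for stochastic differential equations
sampled at a fixed step, with dynamical and measurement noise of known
covariance and small amplitude $\eps$. We assume bounded derivatives,
uniform observability, identifiability and, for the limit laws,
convergence of time averages. The dynamics may be chaotic, and there is
no upper bound on $T$ in terms of $\eps$. The likelihood integrated over
the hidden trajectories gives an efficient estimate, with error of order
$\eps/\sqrt T$. The least-action estimate is displaced from it, to
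leading order, by $\frac12\eps^2\CI^{-1}\nabla\Lambda$. Here
$\CI/\eps^2$ is the information per sample, and $\Lambda$ is the sum of
the positive Lyapunov exponents of the auxiliary Hamiltonian system
driven by the data. If $\nabla\Lambda\ne0$, least action therefore stops
improving at $T\sim\eps^{-2}$. Apart from isolated values of the noise
ratio, this is the generic case for autonomous flows whose invariant
measure is singular and has no zero exponent transverse to the flow.
Finally, we show that finitely many corrections, computed along
least-action paths, restore efficiency for $T$ up to any prescribed
power of $1/\eps$.
\end{abstract}

\maketitle

\section{Introduction}

Populations, lasers and weather systems are nonlinear, are perturbed by
noise, and are seldom observed in full. To fit a model to such a system
one must deal with an unknown trajectory as well as with unknown
parameters. Smelyanskiy, Luchinsky and Millons \cite{SLM} proposed to
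minimize the Onsager--Machlup action over both. The trajectory then
solves a boundary value problem for a Hamiltonian system in which the
data appear as a force. Weak-constraint variational data assimilation is
the same procedure without the divergence term
\cite{Tremolet,Abarbanel,Dutra}.

The main theoretical claim of \cite{SLM} is that the squared parameter
error decays like $1/T$, although the trajectory error stays at the
noise level. The argument estimates the curvature of the minimized
action on a periodic attractor, and chaotic attractors are left open.
There are really two questions here. Do incomplete measurements of a
chaotic system contain that much information? And does least action
extract it? The curvature gives the width of a peak but not its
position.

We answer both questions for sampled, uniformly observable and
identifiable systems with bounded derivatives and weak noise. The
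information is there, and the integrated likelihood extracts all of it
(Theorem~\ref{t:ml}). Least action has a systematic error, given by the
gradient of a sum of Lyapunov exponents of its own Hamiltonian system
(Theorem~\ref{t:bias}). On dissipative attractors with nonzero
transverse exponents this error is generically present
(Theorem~\ref{t:generic}). It can be removed to any order in the noise
without sampling the hidden trajectory (Theorem~\ref{t:loops}).

The difficulty lies in the uniformity in $T$. A change in the noise at
one instant is amplified exponentially by the dynamics. A long record
also contains large noise excursions, near which the action need not be
convex.

\section{Path-integral formulation of the inference problem}

We take the sampling step as the unit of time and consider
\begin{equation}\label{model}
dX_t=K_c(t,X_t)\,dt+\eps\,dB_t,\qquad
Y_k=h_c(X_k)+\eps\,\eta_k,\quad k=0,\dots,T .
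\end{equation}
Here $X_t\in\R^n$, $B$ is a Brownian motion, and the $\eta_k$ are
independent standard Gaussian vectors, independent of $B$. The
measurement may be scalar. Any known, fixed, positive definite noise
covariances are reduced to this form by linear changes of variables. The
parameter $c$ lies in a compact convex set $\Theta\subset\R^d$, and its
true value $c_*$ is an interior point.

The action of a path is
\begin{equation}\label{action}
\CA_c[x]=\frac12\int_0^T|\dot x-K_c|^2dt
+\frac12\sum_{k=0}^T|Y_k-h_c(x_k)|^2+\alpha\eps^2\int_0^T\dv K_c\,dt .
\end{equation}
The choice $\alpha=\frac12$ is that of \cite{SLM}, and $\alpha=0$ is
that of data assimilation. The \emph{least-action estimate} $\hat c$ is
the parameter component of any global minimizer of (\ref{action}) over
$(x,c)$. If instead we integrate over the paths, with a flat prior for
the initial point, we obtain
\begin{equation}\label{lik}
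\ell(c)=\log\int\prod_{k<T}q_c(x_k,x_{k+1})
\prod_{k\le T}e^{-|Y_k-h_c(x_k)|^2/2\eps^2}\,dx_0\cdots dx_T ,
\end{equation}
where $q_c$ is the exact transition density over one step. Let $\cml$ be
any global maximizer of $\ell$.

Let $f_c$ be the time-one map of $\dot x=K_c$. For a fixed $N$, let
\[
\Phi_c(x)=\bigl(h_c(x),h_c(f_cx),\dots,h_c(f_c^{N-1}x)\bigr)
\]
be the delay map. We consider sequences of experiments with
$T\to\infty$, in which $\eps$ may be constant or may depend on $T$ in any
way. The positive constants $C$ and $\kappa$ never depend on $\eps$ or
$T$. Our conditions are the following.

\begin{itemize}
\item[(S)] \emph{Smoothness.} $K$ and $h$ are smooth, and all their
derivatives in $(x,c)$ of order at least one are bounded. $K$ is
autonomous or has period one in $t$. The initial state is independent of
the noises. Its density $\nu$ does not depend on $c$, and $\log\nu$ is
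Lipschitz with constant $C/\eps$.
\item[(O)] \emph{Observability.}
$|\Phi_c(x)-\Phi_c(x')|\ge\kappa|x-x'|$ for all $x,x',c$.
\item[(I)] \emph{Identifiability.} There is a set $U$ such that
$|\Phi_c(x')-\Phi_{c_*}(x)|\ge\kappa|c-c_*|$ for $x\in U$ and all $x',c$.
With probability tending to one, at least $\kappa T$ of the $X_k$ lie in
$U$.
\item[(E)] \emph{Time averages.} $\eps\to0$, and the empirical measure of
$X_0,\dots,X_T$ converges weakly, in probability, to a probability
measure $\mu$.
\end{itemize}

Condition (S) allows the initial state to be concentrated within
$O(\eps)$ of a point. Condition (O) is a quantitative form of the
embedding property of Takens \cite{Takens}. Condition (E) is needed only
to identify limits, and it makes $\mu$ invariant under $f_{c_*}$. It
holds, for example, if the noisy system is ergodic, its stationary laws
converge to $\mu$, and $T$ grows fast enough. No rate of mixing is
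assumed.

As an example, take
\begin{equation}\label{chain}
\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad
\dot x_n=g_0(x)+c\,g_1(x),\qquad h=x_1 ,
\end{equation}
where $g_0,g_1$ have bounded derivatives and $\kappa\le|g_1|\le C$. The
difference $e(t)$ of two outputs solves
$e^{(n)}=\sum_{j<n}a_j(t)e^{(j)}+(c-c')g_1$ with bounded $a_j$. Its
divided differences at $n+1$ sampling times equal $e^{(j)}/j!$,
$j\le n$, at intermediate times. If the sampling step is small, these
samples therefore control both the difference of the states and $c-c'$.
After rescaling time, (O) and (I) hold with $N=n+1$ and $U=\R^n$. This
class contains chaotic third-order oscillators of the type studied in
\cite{ACT}, with the nonlinearity smooth and flattened outside a large
ball.

\subsection{The auxiliary Hamiltonian system}

Let $\mu$ be invariant under $f_{c_*}$, draw $x_0$ from $\mu$, and let
$y_k=h_{c_*}(f_{c_*}^kx_0)$, $k\in\mathbb Z$, be its noise-free record.
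The critical paths of (\ref{action}) for this record, at $\eps=0$, solve
\begin{equation}\label{ham}
\dot x=K_c+p,\qquad
\dot p=-DK_c^{\top}p+\sum_k\delta(t-k)\,Dh_c^{\top}\bigl(h_c(x)-y_k\bigr).
\end{equation}
This is the sampled form of the Hamiltonian system of \cite{SLM}. At
$c=c_*$ the true orbit, with $p=0$, is a solution. We show in the
Appendix that under (S) and (O) this solution is uniformly hyperbolic,
and that it continues to a solution $(x^c,p^c)$ for $c$ near $c_*$. The
record is held fixed in this continuation.

Let $\Lambda(c)$ be the $\mu$-average of the sum of the $n$ positive
Lyapunov exponents of (\ref{ham}) along $(x^c,p^c)$. Define the mean
action and the mean divergence by
\[
\bar\CA(c)=\tfrac12\EE_\mu\Bigl[\int_0^1|p^c|^2dt+|h_c(x_0^c)-y_0|^2\Bigr],
\qquad
\Omega(c)=\EE_\mu\int_0^1\dv K_c(t,x^c_t)\,dt ,
\]
and put
\begin{equation}\label{Ibeta}
\CI=\nabla^2\bar\CA(c_*),\qquad
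\beta=\tfrac12\nabla\Lambda(c_*)+(\tfrac12-\alpha)\nabla\Omega(c_*).
\end{equation}
The matrix $\CI$ corresponds to the curvature per unit time considered
in \cite{SLM}. These derivatives exist even if the attractor of $K_c$
depends discontinuously on $c$, because $\mu$ is not varied.

\section{Inference from the integrated likelihood}

For $\cml$ the law $1/T$ holds, whether or not the dynamics is chaotic.

\begin{theorem}\label{t:ml}
Assume (S), (O) and (I). There is $\eps_0>0$, depending only on the model
and the constants in these conditions, such that
$\eps^{-1}\sqrt T\,(\cml-c_*)$ is bounded in probability whenever
$\eps\le\eps_0$. If (E) also holds, then $\CI$ is positive definite and:
\begin{itemize}
\item[(a)] $\eps^{-1}\sqrt T\,(\cml-c_*)$ converges in law to
$\CN(0,\CI^{-1})$.
\item[(b)] Under the posterior density proportional to $e^{\ell(c)}$ on
$\Theta$, the law of $\eps^{-1}\sqrt T\,(c-\cml)$ converges to
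$\CN(0,\CI^{-1})$ in total variation, in probability.
\item[(c)] The laws of $(Y_0,\dots,Y_T)$ are locally asymptotically normal
at $c_*$, with scale $\eps/\sqrt T$ and information $\CI$.
\end{itemize}
\end{theorem}

By (c) and H\'ajek's convolution theorem \cite{vdV}, the limit law of any
regular estimator is $\CN(0,\CI^{-1})$ convolved with a further error. We
call an estimator \emph{efficient} if its distance from $\cml$ is
$o(\eps/\sqrt T)$ in probability.

\section{Inference by least action}

\begin{theorem}\label{t:bias}
Assume (S), (O), (I) and (E). Then
\begin{equation}\label{law}
\eps^{-2}(\hat c-\cml)\longrightarrow\CI^{-1}\beta
\quad\text{in probability.}
\end{equation}
If $\eps^2T\to\tau<\infty$, then $\eps^{-1}\sqrt T\,(\hat c-c_*)$
converges in law to $\CN(\sqrt\tau\,\CI^{-1}\beta,\CI^{-1})$. If
$\eps^2T\to\infty$, then $\eps^{-2}(\hat c-c_*)\to\CI^{-1}\beta$ in
probability.
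\end{theorem}

For the Onsager--Machlup action the displacement is
$\frac12\eps^2\CI^{-1}\nabla\Lambda$. Least action thus favors parameters
for which the system (\ref{ham}) is more unstable. The reason is that,
in the Gaussian approximation, the paths near the optimal one carry a
total weight $e^{-T\Lambda/2}$, which the minimization ignores. Once
$T\gg\eps^{-2}$, a nonzero displacement is much larger than the error bar
$\eps/\sqrt T$.

\begin{corollary}\label{c:fixed}
Assume (S) and (O). Suppose that at each fixed $\eps$ the empirical
measure converges in probability to a probability measure $\mu_\eps$, and
that $\mu_\eps\to\mu$ weakly. Suppose that the inequality in (I) holds on
an open set $U$ with $\mu(U)>0$, and that $\beta\ne0$. Then for every
sufficiently small fixed $\eps$, the estimate $\cml$ converges to $c_*$
at the rate $T^{-1/2}$, while $\hat c$ does not converge to $c_*$ in
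probability.
\end{corollary}

\subsection{Dissipative attractors}

It remains to see whether $\beta$ vanishes. Let $K=K_{c_*}$ be
autonomous, and let $\bar\mu$ be the average of $\mu$ over one unit of
time along the flow. We call $\bar\mu$ \emph{hyperbolic} if, at almost
every $x$, the Oseledets space of the flow with exponent zero is spanned
by $K(x)$. The other exponents may have either sign, and no uniformity is
required. Recall also that $\bar\mu$ is singular with respect to Lebesgue
measure if the flow contracts volume. To vary the ratio $\rho$ of the
dynamical to the measurement noise intensity, we replace $h$ by
$\sqrt\rho\,h$.

\begin{theorem}\label{t:generic}
Assume (S) and (O). Let $K$ be autonomous, and let $\bar\m\u$ be singular
and hyperbolic. For every $\rho>0$ outside a set without finite
accumulation points, there is a smooth compactly supported vector field
$F$ such that the family $K+cF$, with $h$ fixed, has $\Lambda'(0)\ne0$.
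\end{theorem}

The derivative $\partial\Lambda/\partial c_1$ is a continuous linear
functional of $(\partial K/\partial c_1,\partial h/\partial c_1)$. If it
vanishes for a given family, it becomes nonzero when we add an
arbitrarily small multiple of $(c_1-c_{*1})F$ to the drift. This change
preserves the true process and all our conditions. In this sense the
noise floor of the Onsager--Machlup estimate is generic.

\subsection{Removal of the noise floor}

\begin{theorem}\label{t:loops}
Assume (S), (O) and (I), fix $m\ge1$ and $A>0$, and let $\eps$ be
sufficiently small. There are vectors $b_0(c),\dots,b_m(c)$, given by the
finite recursion (\ref{sd}) below at any minimizer $\hat x$ of $\CA_c$,
such that with probability tending to one
\begin{equation}\label{loops}
-\eps^2\nabla\ell(c)=\sum_{s=0}^m\eps^{2s}b_s(c)+O(\eps^{2m+2}T)
\quad\text{uniformly for }|c-c_*|\le A\eps .
\end{equation}
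Let $\hat a$ be the curvature matrix (\ref{curv}) at the least-action
solution. Starting from $\hat c$, perform $2m$ steps of
\begin{equation}\label{newton}
c\longmapsto c-\hat a^{-1}\sum_{s=0}^m\eps^{2s}b_s(c).
\end{equation}
With probability tending to one, the result is within $C\eps^{2m+2}$ of
$\cml$. Under (E) it is therefore efficient if $T\eps^{4m+2}\to0$.
\end{theorem}

Here $b_0=\partial_c\CA_c[\hat x]$, and $b_1$ is obtained by
differentiating the logarithm of one block-tridiagonal determinant and a
sum of local terms. The first correction alone extends the range of
efficiency from $T\ll\eps^{-2}$ to $T\ll\eps^{-6}$.

\section{Comparison with earlier approaches}

That optimization over a growing number of nuisance variables can be
inconsistent goes back to Neyman and Scott \cite{NS}. Related effects
have been studied for joint state and parameter estimation in Gaussian
models \cite{Yeredor} and for Viterbi training \cite{LK}. The closest
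precedent for an $\eps^2$ bias and its correction is the work of Amemiya
and Fuller \cite{AF} on nonlinear errors-in-variables regression. There
the hidden variables are not coupled by any dynamics.

For partially observed diffusions, James and Le Gland \cite{JL} proved
small-noise consistency on a fixed time interval. At fixed noise,
asymptotic normality of the maximum likelihood estimate is known for
hidden Markov models under strong mixing and nonsingular information
\cite{JP,DMR}. The mixing constants in those proofs degenerate as
$\eps\to0$. For deterministic hidden dynamics, consistency was proved in
\cite{MMNP} under conditions that cover Axiom~A attractors.

The Laplace correction itself is widely used \cite{TMB}. Its validity is
delicate when the number of hidden variables grows \cite{SM,Ogden}.
Expansions uniform in the dimension are known in statistical mechanics
under convexity or single-well assumptions \cite{Helffer}. We are not
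aware of earlier results that hold for nonconvex hidden dynamics
uniformly in $\eps$ and $T$, or of the law (\ref{law}) with its
Lyapunov-exponent coefficient.

The proofs borrow several tools. The expansion over one step is classical
\cite{Kifer}, and we reprove the uniform version that we need. The field
$\xi$ below is a least-squares shadowing direction \cite{WHB}.
Localization uses hole filling \cite{GG}, and the variance bound uses
cluster exchange between two replicas \cite{SW,Sheffield}. Deriving limit
laws by integration by parts or by a change of variables is familiar from
\cite{Johansson,Gobet}. The relation between determinants and exponents
is Hill's formula \cite{BT}. Theorem~\ref{t:generic} uses Ruelle's
perturbation formula \cite{Ruelle} and a theorem of De Philippis and
Rindler \cite{DR}.

\section{Conclusions}

Under our conditions, hidden variables and chaos do not prevent the
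parameters from being learned with variance $\eps^2\CI^{-1}/T$. The
curvature of the action gives the correct information, as anticipated in
\cite{SLM}. The position of its minimum, however, carries an error of
order $\eps^2$ whenever $\beta\ne0$, and more data do not reduce it. The
same Hamiltonian system that reconstructs the trajectory determines this
error and supplies the correction.

We have kept the sampling step and the noise ratio fixed, and the noise
covariances known. We do not treat the limit of continuous measurement
used in \cite{SLM}, drifts with unbounded derivatives, or nonuniform
observability. In particular, the Lorenz system observed through its
first coordinate is not covered, since it is unobservable on its
invariant axis.

\section*{APPENDIX: ASYMPTOTICS OF THE LIKELIHOOD, UNIFORMLY IN THE
LENGTH OF THE RECORD}

Throughout, $\eps$ is small, $T\ge N$, and $C,\kappa$ may change from
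line to line.

\paragraph{Calculation of the transition density.}
Put $R=x'-f_c(x)$, $r=R/\eps$ and $E=-\log(\eps^nq_c(x,x'))$. Let
$L^\eps(x,x')$ be the minimum of
$\int_0^1(\frac12|\dot x-K_c|^2+\alpha\eps^2\dv K_c)\,dt$ over paths from
$x$ to $x'$. Write $L=L^0$, and let $J=\int_0^1\dv K_c\,dt$ along the
minimizer for $L$.

\begin{lemma}\label{l:step}
(i) We have $\kappa|R|^2\le L\le C|R|^2$. Both $E$ and $L^\eps/\eps^2$
lie between $\kappa|r|^2-C$ and $C(1+|r|^2)$. Each derivative of $E$ of
order $j$ in $(x,x',c)$ is bounded by $\eps^{-j}$ times a polynomial in
$|r|$.

(ii) There is $s_0>0$ such that, for $|R|\le s_0$,
\[
E=\eps^{-2}L+W,\qquad L^\eps=L+\eps^2V .
\]
The functions $L,W,V$ and all their derivatives in $(x,x',c,\eps)$ are
bounded, $W$ and $V$ are even in $\eps$, and $|\det L_{xx'}|\ge\kappa$.
Moreover,
\begin{equation}\label{vv}
(W-V)|_{\eps=0}=-\tfrac12\log|\det L_{xx'}|+(\tfrac12-\alpha)J
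+\tfrac n2\log2\pi .
\end{equation}
\end{lemma}

\begin{pf}
(i) Adding $tR$ to the deterministic orbit of $x$ gives a path with
$|\dot x-K|\le C|R|$. Gronwall's inequality gives
$|R|\le C\int|\dot x-K|\,dt$ for every path. This bounds $L$ and
$L^\eps$.

Since the noise is additive, $X_1$ is a smooth function of $x$, $c$ and
the forcing $\eps B\in C[0,1]$, with bounded derivatives. Write
\[
B=B^\circ+\vartheta\,(B_1-B_{1-\sigma}),\qquad
\vartheta(t)=(t-1+\sigma)_+/\sigma .
\]
The two parts are independent. The derivative of the endpoint in the
direction $\vartheta v$ is $(1+O(\sigma))v$. For a small fixed $\sigma$
there is thus a unique $v=v(x,x',c,\omega)$ for which the forcing
$\omega+\vartheta v$ leads from $x$ to $x'$, and $v$ has bounded
derivatives. A change of variables gives
\begin{equation}\label{rep}
\eps^nq_c(x,x')=(2\pi\sigma)^{-n/2}\,
\EE\bigl[e^{-|v|^2/2\sigma\eps^2}\det\partial_{x'}v\bigr],
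\qquad\omega=\eps B^\circ .
\end{equation}
Since $v=0$ when $R=0$ and $\omega=0$, we have
$|v|/\eps\le C(|r|+\|B^\circ\|_\infty)$ and
$|r|\le C(|v|/\eps+\|B^\circ\|_\infty)$. The Gaussian tails of
$\|B^\circ\|_\infty$ now give the bounds on $E$. After normalization the
weight in (\ref{rep}) is at most $Ce^{C|r|^2}$. By Jensen's inequality
the $p$th moment of $\|B^\circ\|_\infty$ under this weight is at most
$C_p(1+|r|)^p$. Differentiating (\ref{rep}) completes (i).

(ii) Consider $\dot x=K+p$, $\dot p=-DK^\top p$ with a small terminal
momentum $p_1=\theta$. The maps $x_1\mapsto x_t$ are uniformly
$C^1$-close to those for $\theta=0$, so they are diffeomorphisms. The
method of characteristics therefore gives a global solution of
\[
\partial_t\Gamma+K\cdot\nabla\Gamma+\tfrac12|\nabla\Gamma|^2=0,
\qquad\Gamma(1,x)=\theta\cdot x ,
\]
with $\nabla\Gamma$ and its derivatives in $(x,c,\theta)$ bounded.

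Let $M_t=\partial x_1/\partial x_t$ for the flow of $K+\nabla\Gamma$.
Since $\partial_\theta\Gamma(t,x_t)=x_1$, at fixed $x_0$ we have
\[
\partial x_1/\partial\theta=\Sigma:=\int_0^1M_tM_t^\top dt\ge\kappa .
\]
For $|R|\le s_0$ we can thus choose $\theta$, smoothly, so that the
characteristic from $x$ ends at $x'$. It is the unique minimizer, because
$\frac12|\dot x-K|^2\ge d\Gamma/dt$ with equality only on
characteristics. Hence $L=\theta\cdot x'-\Gamma(0,x)$ and
$L_{x'}=\theta$, so that $L_{x'x}=-\Sigma^{-1}M_0$.

Let $\tilde\EE$ refer to the diffusion with drift $K+\nabla\Gamma$. By
the formulas of It\^o and Girsanov,
\[
q_c(x,x')=e^{-L/\eps^2}\,
\tilde\EE\bigl[e^{\frac12\int_0^1\dv\nabla\Gamma\,dt};\,X_1\in dx'\bigr]/dx'.
\]
The last factor has the representation (\ref{rep}) for the new drift,
with $r=0$ and an extra bounded smooth weight. In this case
$v/\eps=\int_0^1D_\omega v(s\eps B^\circ)[B^\circ]\,ds$ is smooth in
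$\eps$. So $W$ is smooth with bounded derivatives, and it is even by the
symmetry $B^\circ\mapsto-B^\circ$. At $\eps=0$ the process is Gaussian,
and Liouville's formula gives
\[
e^{-W}=\det(2\pi\Sigma)^{-1/2}(e^{-J}\det M_0)^{1/2}
=(2\pi)^{-n/2}|\det L_{xx'}|^{1/2}e^{-J/2}.
\]

Finally, a minimizer for $L^\eps$ solves $\dot x=K+p$,
$\dot p=-DK^\top p+\alpha\eps^2\nabla\dv K$. By (i) it has
$\sup|p|\le C(|R|+\eps)$. After decreasing $s_0$, the inverse function
theorem shows that it is unique and smooth in $(x,x',c,\alpha\eps^2)$.
Differentiating the minimum in the last variable gives $V=\alpha J$ at
$\eps=0$.
\end{pf}

\paragraph{Localization of the parameters and the trajectory.}
From now on $x=(x_0,\dots,x_T)$, and $X$ is the sampled true path. Define
\[
R_k(x,c)=\bigl(x_{k+1}-f_c(x_k),\;h_c(x_k)-Y_k\bigr),\qquad r_k=R_k/\eps ,
\]
\[
\CE=\sum_k\Bigl[E(x_k,x_{k+1})+\frac{|h_c(x_k)-Y_k|^2}{2\eps^2}\Bigr],
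\]
omitting the transition terms for $k=T$. Up to a constant,
$\ell=\log\int e^{-\CE}dx$. We write $\av{\,\cdot\,}$ for the average
with density proportional to $e^{-\CE}$, at given $c$ and $Y$.

Extend the noises to all times, and set
\[
z_k=1+|\eta_k|+\sup_{k\le t\le k+1}|B_t-B_k|,\qquad
w_k^2=\sum_{j\in\mathbb Z}\gamma^{|j-k|}z_j^2 ,
\]
where $\gamma<1$ is chosen in Lemma~\ref{l:loc}. The $z_k$ are
independent and identically distributed, with Gaussian tails, and
$|r_k(X,c_*)|\le Cz_k$. We say that a statement holds \emph{typically} if
its probability tends to one. By the ergodic theorem, for each fixed $p$
we typically have $\sum_{k=0}^Tz_k^p\le C_pT$ and
$\sum_{k=0}^Tw_k^p\le C_pT$.

The Lipschitz bounds in (S) give
\begin{gather}
|R_k(x,c)|\le C\bigl(|x_k-X_k|+|x_{k+1}-X_{k+1}|+\eps z_k+|c-c_*|\bigr),
\label{upper}\\
\bigl|\Phi_c(x_k)-(Y_k,\dots,Y_{k+N-1})\bigr|
\le C\sum_{j=k}^{k+N-1}|R_j(x,c)| .\nonumber
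\end{gather}
Apply the second inequality to $x$ and to $X$, use (O), and propagate
forward over $N$ steps. For every block $I$ of at least $N$ consecutive
sites this gives
\begin{equation}\label{lower}
\sum_{k\in I}|x_k-X_k|^2\le
C\sum_{k\in I}\bigl(|R_k(x,c)|^2+\eps^2z_k^2+|c-c_*|^2\bigr).
\end{equation}
Using (I) in place of (O) at the times with $X_k\in U$, we typically get
$T|c-c_*|^2\le C\sum|R_k|^2+C\eps^2T$. Hence typically, for all $x$ and
$c$,
\begin{equation}\label{coercive}
\sum_k|R_k(x,c)|^2\ge\kappa\bigl(|x-X|^2+T|c-c_*|^2\bigr)-C\eps^2T .
\end{equation}
Combine this with Lemma~\ref{l:step}(i), use (\ref{upper}) at $c_*$, and
evaluate the Gaussian integrals. We find that $\min\CA\le C\eps^2T$ and
\begin{equation}\label{tail}
\ell(c)-\ell(c_*)\le CT-\kappa T|c-c_*|^2/\eps^2 .
\end{equation}
So there is a constant $A$, which we may increase, such that typically
$\hat c$ and $\cml$ lie within $A\eps$ of $c_*$. From now on, in
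statements about the noisy record, $c$ ranges over the ball
$|c-c_*|\le2A\eps$. We write $u=(x-X)/\eps$.

\begin{lemma}\label{l:loc}
If $\gamma$ is close enough to one, then for every block $I$
\[
\Bigl\langle\exp\Bigl(\kappa\sum_{k\in I}|u_k|^2\Bigr)\Bigr\rangle
\le\exp\Bigl(C\sum_{k\in I}w_k^2\Bigr).
\]
In particular $\av{|u_k|^p}\le C_pw_k^p$. Every minimizer $\hat x$ of
$\CA_c$ satisfies $|\hat x_k-X_k|\le C\eps w_k$.
\end{lemma}

\begin{pf}
Neighboring $w_k$ are comparable, so we may assume $|I|\ge N$. Let $d_k$
be the distance from $k\in\{0,\dots,T\}$ to $I$. For $j\ge0$ put
\[
D_j=\sum_{d_k\le j}|u_k|^2-C_1\sum_{d_k=j+1}|u_k|^2
-C_1\sum_{d_k\le j+1}z_k^2 .
\]
Condition on the sites with $d_k>j$. By (\ref{upper}) and (\ref{lower}),
the summands of $\CE$ that involve the remaining sites have a total
between
\[
\kappa\sum_{d_k\le j}|u_k|^2-C\sum_{d_k\le j}z_k^2
\qquad\text{and}\qquad
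C\sum_{d_k\le j+1}\bigl(|u_k|^2+z_k^2\bigr).
\]
Use the first bound in the numerator of the conditional expectation and
the second in the denominator. Since $z_k\ge1$, Gaussian integration
gives $\av{e^{\kappa D_j/2}}\le1$ if $C_1$ is large. Similarly $D_j\le0$
for a minimizer, as one sees by replacing $u_k$ by zero where $d_k\le j$.

By convexity, both conclusions hold for $D=\sum_j(1-\gamma)\gamma^jD_j$.
If $C_1(1-\gamma)/\gamma\le\frac12$, then
\[
D\ge\frac12\sum_k\gamma^{d_k}|u_k|^2-\frac{C_1}\gamma\sum_k\gamma^{d_k}z_k^2
\ge\frac12\sum_{k\in I}|u_k|^2-\frac{C_1}\gamma\sum_{k\in I}w_k^2 .
\]
\end{pf}

\paragraph{Construction of the shadowing field.}
Multiply the $k$th step's functions $L+\frac12|h_c(x_k)-Y_k|^2$, $W$ and
$V$ by a smooth cutoff. Take it equal to one for $|R_k|\le s_0/2$ and to
zero for $|R_k|\ge s_0$. Call the sums over $k$ respectively $\CS$, $\CW$
and $\CV$. Their summands have bounded derivatives in $(x,Y,c)$, and
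\begin{equation}\label{split}
\CE=\eps^{-2}\CS+\CW+\sum_ke_k,\qquad
|\partial_{x_k}\CS|\le C(|R_{k-1}|+|R_k|).
\end{equation}
Call a quantity at site $k$ \emph{negligible} if, for every $p$, it is
bounded by $\eps^p$ times a polynomial in the $|r_j|$ with
$|j-k|\le N+1$. The remainder $e_k$ and each of its derivatives are
negligible. This follows from Lemma~\ref{l:step}(i), since
$1\le2\eps|r_k|/s_0$ on their support.

Let $\chi$ be smooth, with values in $[0,1]$, equal to zero on
$[0,\frac12]$ and to one on $[1,\infty)$. Put
\[
\chi_k=\chi\Bigl(s_1^{-2}\sum_{|j-k|\le N}|R_j|^2\Bigr),\qquad
H=\CS_{xx}+C_0\operatorname{diag}(\chi_k).
\]
The $\chi_k$ and their derivatives are negligible. We claim that
$\kappa\le H\le C$ for all $(x,Y,c)$, if $s_1$ is small and $C_0$ is
large. For a variation $\delta$, let
\[
G_j=|\delta_{j+1}-Df_c(x_j)\delta_j|^2+|Dh_c(x_j)\delta_j|^2 .
\]
If $|R_j|\le s_1$, the Hessian of the $j$th summand of $\CS$ is at least
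$\kappa G_j-Cs_1(|\delta_j|^2+|\delta_{j+1}|^2)$. Otherwise it is at least
$-C(|\delta_j|^2+|\delta_{j+1}|^2)$, and $\chi_j=\chi_{j+1}=1$. If
$\chi_k<1$, a block of $N$ sites containing $k$ lies within $O(s_1)$ of
an orbit of $f_c$. The derivative of (O) then gives
$|\delta_k|^2\le C\sum G_j$, the sum being over that block. Summation
proves the claim.

The matrix $H$ is block tridiagonal. The series
$H^{-1}=C^{-1}\sum_l(1-H/C)^l$ therefore shows that
\begin{equation}\label{green}
|(H^{-1})_{jk}|\le Ce^{-\kappa|j-k|}.
\end{equation}
The same holds for infinite records, and for restrictions of $H$ to
intervals. Define
\begin{equation}\label{curv}
\xi=-H^{-1}\CS_{xc},\qquad
\CD=\partial_c+\xi\cdot\nabla_x,\qquad
a=\CS_{cc}+\CS_{cx}\xi+\xi^\top\CS_{xc}+\xi^\top\CS_{xx}\xi ,
\end{equation}
and $\CB=\frac12\log\det H+(\CW-\CV)|_{\eps=0}$.

By (\ref{green}) and $\partial H^{-1}=-H^{-1}(\partial H)H^{-1}$, each
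$\xi_k$ is \emph{quasi-local}. By this we mean that it is bounded with
all its derivatives, and that a derivative involving site $j$ is
$O(e^{-\kappa|j-k|})$. Likewise $a$, $\dv\xi$ and $\CD\CB$ are sums of
$T+1$ quasi-local functions.

Put $a_T=a(X,c_*)$. Typically
\begin{equation}\label{apos}
\kappa T\le a_T\le CT .
\end{equation}
For the lower bound, evaluate $\CS$ at $(X+t\xi v,c_*+tv)$, where
$|v|=1$. Each summand is at least $\kappa|R_k|^2-C|R_k|^3$. So
(\ref{coercive}) and Taylor's formula give
\[
\kappa t^2T-C(\eps^2+t^3)T\le\tfrac12t^2\,v\cdot a_Tv+C(\eps^2+\eps t+t^3)T .
\]
It suffices to fix $t$ small and then take $\eps$ small.

\paragraph{Calculation of the variances.}
Let $\Psi=-\CD\CE+\dv\xi$. For a function $\varphi$ of moderate growth,
$\int\dv(\xi\varphi e^{-\CE})\,dx=0$. Consequently
\begin{equation}\label{ibp}
\nabla\ell=\av\Psi,\qquad
\partial_c\av\varphi=\av{\CD\varphi}+\operatorname{Cov}(\varphi,\Psi),
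\end{equation}
where the covariance refers to $\av{\,\cdot\,}$.

\begin{lemma}\label{l:var}
Typically, uniformly in $|c-c_*|\le2A\eps$,
\begin{equation}\label{hess}
\av{|\Psi-\av\Psi|^2}\le CT,\qquad
-\eps^2\nabla^2\ell(c)=a_T+O(\eps T).
\end{equation}
\end{lemma}

\begin{pf}
By the choice of $\xi$,
\[
\nabla_x\CD\CS=-C_0\operatorname{diag}(\chi_k)\,\xi+(\nabla_x\xi)^\top\CS_x .
\]
With (\ref{split}) this gives, for some fixed $p$,
\begin{equation}\label{grad}
\eps\,|\partial_{x_k}\Psi|\le C\sum_je^{-\kappa|j-k|}(1+|r_j|)^p .
\end{equation}
Take two independent samples $x,x'$ from $\av{\,\cdot\,}$, and put
$m_k=z_k+|u_k|+|u_k'|$. Let $\Delta_k$ be $|x_k-x_k'|$ times the supremum
of $|\partial_{x_k}\Psi|$ over the product of the segments $[x_j,x_j']$.
By (\ref{upper}), (\ref{grad}) and Lemma~\ref{l:loc},
\[
\av{\Delta_k^4}\le\Upsilon_k:=C\sum_{j\in\mathbb Z}e^{-\kappa|j-k|}w_j^{4p+4}.
\]

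Condition on the unordered pairs $\{x_k,x_k'\}$. The assignment of their
members to the two samples is an Ising chain with no external field. Its
couplings satisfy
\begin{align*}
2|\lambda_k|&=|E(x_k,x'_{k+1})+E(x_k',x_{k+1})
-E(x_k,x_{k+1})-E(x_k',x'_{k+1})|\\
&\le C(m_k^2+m_{k+1}^2).
\end{align*}
Such a chain can be sampled in two stages. First freeze each bond
independently in its favored state, with probability $\tanh|\lambda_k|$.
Then assign the resulting clusters by independent fair coins.

The function $\Psi(x)-\Psi(x')$ is odd in the coins. Flipping a cluster
$I$ changes it by at most $2\sum_{k\in I}\Delta_k$. The Efron--Stein
inequality therefore yields
\begin{equation}\label{es}
\av{|\Psi-\av\Psi|^2}\le
C\sum_{i\le j}\Bigl\langle\Delta_i\Delta_j
\prod_{k=i}^{j-1}\tanh|\lambda_k|\Bigr\rangle .
\end{equation}

Let $l=j-i+1$. If $\sum_{k=i}^jm_k^2\le C_2l$, the product is at most
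$(\tanh CC_2)^{l-1}$, because $\log\tanh$ is concave. By
Lemma~\ref{l:loc}, the average of the product is therefore at most
\[
t_{ij}=(\tanh CC_2)^{l-1}
+\min\Bigl\{1,\exp\Bigl(C\sum_{k=i}^jw_k^2-\kappa C_2l\Bigr)\Bigr\}.
\]
The sum of the $w_k^2$ is a combination of the independent $z_k^2$ with
bounded coefficients whose total is $O(l)$. Use $\min\{1,y\}\le y^s$ with
a small fixed $s>0$, and then choose $C_2$ large. This gives
$\EE t_{ij}\le Ce^{-\kappa l}$.

By H\"older's inequality, (\ref{es}) is at most
\[
C\sum_{i=0}^T\ \sum_{j\ge i}(\Upsilon_i\Upsilon_j)^{1/4}\,t_{ij}^{1/2}.
\]
The inner sums form a stationary, ergodic and integrable sequence that
does not depend on $\eps$, $T$ or $c$. The ergodic theorem gives the
first assertion.

For the second, (\ref{ibp}) gives
$\nabla^2\ell=\av{\CD\Psi}+\operatorname{Cov}(\Psi,\Psi)$. We have
$\CD\CD\CS=a+\CS_x\CD\xi$. By Lemma~\ref{l:loc} and quasi-locality, its
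average is $a_T+O(\eps T)$. All the other terms of $\nabla^2\ell$ are
$O(T)$.
\end{pf}

By (\ref{apos}) and (\ref{hess}), $\ell$ is typically strictly concave in
the ball, and there
\begin{equation}\label{linear}
-\eps^2\nabla\ell(c)=\bigl(a_T+O(\eps T)\bigr)(c-\cml).
\end{equation}

\paragraph{Calculation of the Lyapunov exponents.}
Consider the infinite noise-free record of $x_0\sim\mu$. By
(\ref{green}), $H$ is invertible on bounded sequences, uniformly in
$x_0$. The implicit function theorem continues the orbit to a locally
unique solution $x^c$ of $\CS_x=0$, smooth in $c$ and covariant under
time shifts. Its residuals are $O(|c-c_*|)$, so all cutoffs are inactive
and $\partial_cx^c=\xi$. Joining the points by minimizing arcs gives the
solution $(x^c,p^c)$ of (\ref{ham}).

Solutions of the linearized system correspond to sequences with
$H\delta=0$. By (\ref{green}) on half-lines, each $\delta_0$ has a unique
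bounded continuation forward and a unique bounded continuation backward.
Both decay exponentially. The two $n$-dimensional spaces obtained in this
way are uniformly transverse, since $H\ge\kappa$. This proves uniform
hyperbolicity.

\begin{lemma}\label{l:limits}
Under (E), $a_T/T\to\CI$ and $\CD\CB(X,c_*)/T\to\beta$ in probability.
\end{lemma}

\begin{pf}
Away from the ends of the record, the $k$th summand of $a$ or of $\CD\CB$
is within $Ce^{-\kappa j}$ of a fixed bounded Lipschitz function of
$(X_i,Y_i)$, $|i-k|\le j$. This follows from (\ref{green}) and the
resolvent identity. These data are within $C^j\eps\sum_{|i-k|\le j}z_i$
of the noise-free record through $X_k$. By (E), each time average
therefore converges to the $\mu$-mean of the zeroth summand for the
infinite noise-free record. For $a$ this mean is $\nabla^2\bar\CA(c_*)$,
because each summand of $\CS$ has zero gradient at zero residual.

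To identify the other mean, let $\Xi_k$ be the matrix solution of
$H\Xi=0$ along $x^c$ with $\Xi_0=0$ and $\Xi_1=1$. Gaussian elimination
of the restriction $H_{[1,T]}$ has the pivots
$-L_{xx'}(x_k^c,x^c_{k+1})\,\Xi_{k+1}\Xi_k^{-1}$, which lie between
$\kappa$ and $C$. Hence
\begin{equation}\label{hill}
\log\det H_{[1,T]}-\sum_{k=1}^T\log|\det L_{xx'}(x_k^c,x_{k+1}^c)|
=\log|\det\Xi_{T+1}| .
\end{equation}
The pivot bounds also show that $|\det\Xi_k|$ is comparable to the volume
spanned by the columns of $(\Xi_k,\Xi_{k+1})$. These columns span a
complement of the stable space. By Oseledets' theorem, the mean of
(\ref{hill}), divided by $T$, converges to $\Lambda(c)$.

By (\ref{green}), its $c$-derivative converges uniformly to the mean of
\[
\tr(H^{-1}\CD H)_{00}-\CD\log|\det L_{xx'}(x_0^c,x_1^c)| .
\]
This mean is thus $\nabla\Lambda(c)$. Now use (\ref{vv}).
\end{pf}

\paragraph{Limit law of the likelihood.}
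The next lemma replaces a mixing assumption by a change of variables. Put
$\zeta=\eps T^{-1/2}\Psi(X,c_*)$.

\begin{lemma}\label{l:clt}
The vector $\zeta$ is bounded in probability. Under (E) it converges in
law to $\CN(0,\CI)$.
\end{lemma}

\begin{pf}
Fix $v\in\R^d$ and put $t=\eps v/\sqrt T$. At fixed $Y$, the map
$x\mapsto x+\xi(x,c_*)t$ is a diffeomorphism for large $T$, because
$\nabla_x\xi$ has bounded operator norm. Let
$p_c\propto\nu(x_0)e^{-\CE}$ be the joint density of $(X,Y)$. Its
normalizing constant does not depend on $c$. Then
\[
Z_v=\frac{p_{c_*+t}(X+\xi t,Y)}{p_{c_*}(X,Y)}\,
\det\bigl(1+\nabla_x(\xi t)\bigr)
\]
has mean one. Under the measure with density $Z_v$, the pair
$(X+\xi t,Y)$ follows the model with parameter $c_*+t$.

Let $G$ be the event $\sum_k(1+|r_k(X,c_*)|)^p\le CT$, with $p$ and $C$
large. The transformation changes each $r_k$ by $O(T^{-1/2})$. So the
probability of $G$ tends to one under both measures. On $G$, Taylor's
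formula and (\ref{split}) give
\[
\log Z_v=v\cdot\zeta-\frac{v\cdot a_Tv}{2T}+O(\eps^2+T^{-1/2}).
\]
Indeed, the cubic term of $\CS/\eps^2$ is $O(|t|^3T/\eps^2)$. The
quadratic terms of $\CW$, of $\sum e_k$ and of the logarithm of the
determinant are $O(|t|^2T)$. The change in $\log\nu$ is $O(|t|/\eps)$.

Since $\EE Z_{\pm v}=1$, the vector $\zeta$ is bounded in probability.
Moreover $Z_v^2\le CZ_{2v}$ on $G$. Thus $Z_v1_G$ is uniformly
integrable, and its mean tends to one. Under (E), Lemma~\ref{l:limits}
shows that every limit in law of $\zeta$ satisfies
$\EE e^{v\cdot\zeta}=e^{v\cdot\CI v/2}$ for all $v$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{t:ml}]
Let $\phi=\nu(x_0)/\av{\nu(x_0)}$. Since
$|\log\nu(x_0)-\log\nu(X_0)|\le C|u_0|$, Lemma~\ref{l:loc} gives
$\av{\phi^2}\le e^{Cw_0^2}$. At $c=c_*$, the true conditional law of $X$
given $Y$ is $\av{\phi\,\cdot\,}$. By Lemma~\ref{l:var} and the
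Cauchy--Schwarz inequality,
\[
\EE\bigl[\,|\Psi(X,c_*)-\nabla\ell(c_*)|\;\big|\;Y\bigr]
=\av{\phi\,|\Psi-\av\Psi|}=O_P(\sqrt T).
\]
Hence $\eps T^{-1/2}\nabla\ell(c_*)=\zeta+O_P(\eps)$. By (\ref{linear}),
\[
\eps^{-1}\sqrt T\,(\cml-c_*)
=\bigl(a_T/T+O(\eps)\bigr)^{-1}\bigl(\zeta+O_P(\eps)\bigr).
\]
With (\ref{apos}) and Lemmas~\ref{l:limits} and~\ref{l:clt}, this proves
the first assertion, the positivity of $\CI$, and (a).

For (b), use the variable $v=\eps^{-1}\sqrt T(c-\cml)$. In the ball,
(\ref{hess}) gives $\ell(c)-\ell(\cml)=-\frac12v\cdot(\CI+o_P(1))v$.
Outside it, (\ref{tail}) bounds this difference by $-\kappa|v|^2$ if $A$
is large. Dominated convergence gives (b).

For (c), the true log-likelihood is $\ell+\log\av{\nu(x_0)}$ up to a
constant. By (\ref{ibp}), the gradient of the second term is
$\av{\phi\,\CD\log\nu}+\operatorname{Cov}(\phi,\Psi)
=O(1/\eps)+O_P(\sqrt T)$, uniformly in the ball. This term is negligible
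on the scale $\eps/\sqrt T$. The log-likelihood ratio of
$c_*+\eps v/\sqrt T$ to $c_*$ is therefore
$v\cdot\zeta-\frac12v\cdot\CI v+o_P(1)$, which is (c).
\end{pf}

\paragraph{Expansion of the expectation values.}
Let $\hat x$ minimize $\CA_c$, and put $\delta=x-\hat x$. By
Lemma~\ref{l:loc}, $\av{|\delta_k|^p}\le C_p(\eps w_k)^p$ and
$|r_k(\hat x,c)|\le Cw_k$.

If both steps adjacent to $k$ have residual less than $s_0/2$, then
$\partial_{x_k}(\CS+\eps^2\CV)=0$ at $\hat x$. Otherwise this derivative
is bounded, and therefore negligible. Similarly, $\partial_c\CA_c[\hat x]$
differs from $\CS_c+\eps^2\CV_c$ by a sum of negligible terms, since any
one step contributes at most $C(1+|R_k|)$.

Let the indices now run over scalar coordinates. Give $\delta$ weight one
and $\eps^2$ weight two. Taylor expansion at $\hat x$, and in $\eps^2$,
gives
\begin{align*}
\eps^2\partial_j\CE&=(H\delta)_j+P_j+\varrho_j,\\
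P_j&=\eps^2\partial_j(\CW-\CV)|_{\eps=0}
+\tfrac12\partial_j\CS_{xx}[\delta,\delta]+\cdots .
\end{align*}
Here $H$ is evaluated at $\hat x$. The polynomial $P_j$ depends on
$\eps^2$ and on $\delta$ at neighboring sites, and has bounded
coefficients. Its monomials have weights from $2$ to $2m+1$, and those
not displayed have weight at least $3$. The remainder satisfies
$\av{\varrho_j^2}^{1/2}\le C\eps^{2m+2}w_j^p$ for some $p$.

Integration by parts gives
$\av{\varphi\,\partial_j\CE}=\av{\partial_j\varphi}$. Therefore
\begin{equation}\label{sd}
\av{\delta_i\,\varphi}=\sum_j(H^{-1})_{ij}
\Bigl(\eps^2\av{\partial_j\varphi}-\av{P_j\varphi}
-\av{\varrho_j\varphi}\Bigr).
\end{equation}

\begin{pf}[Proof of (\ref{loops})]
Call a \emph{term} of weight $2s+l$ an expression
\[
\eps^{2s}\sum_{i_0,\dots,i_l}t(i_0,\dots,i_l)\,
\av{\delta_{i_1}\cdots\delta_{i_l}}
\]
in which the sum of $|t|$ over all indices but any one is bounded. By
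H\"older's inequality and the inequality of the means, such a term is
$O(\eps^{2s+l}\sum_kw_k^l)$. Typically this is $O(\eps^{2s+l}T)$.

Taylor expansion writes $-\eps^2\nabla\ell=\av{\eps^2\partial_c\CE}$ as
$b_0=\partial_c\CA_c[\hat x]$ plus finitely many terms of positive
weight, up to an error $O(\eps^{2m+2}T)$. In each term with $l\ge1$,
apply (\ref{sd}) to the first factor. By (\ref{green}), the first two
parts of (\ref{sd}) produce new terms, and the third is
$O(\eps^{2m+2}T)$.

The first part preserves the weight and lowers $l$ by two. The second
raises the weight. Discard all terms of weight at least $2m+2$. After
finitely many steps only terms with $l=0$ remain. These define the
$\eps^{2s}b_s$, and $b_s=O(T)$.
\end{pf}

The contributions of weight two come from $\eps^2\partial_c(\CW-\CV)$,
from $\CS_{cx}\av\delta$ and from $\frac12\av{\CS_{cxx}[\delta,\delta]}$.
They give
\[
b_1=\CD(\CW-\CV)|_{\eps=0}+\tfrac12\tr\bigl(H^{-1}\CD\CS_{xx}\bigr),
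\]
evaluated at $(\hat x,c)$. This is $\CD\CB$ up to negligible terms. By
quasi-locality, typically
\begin{equation}\label{b1}
b_1=\CD\CB(X,c_*)+O(\eps T).
\end{equation}

\begin{pf}[Proof of Theorems~\ref{t:bias} and~\ref{t:loops}]
Typically $\hat c$ is an interior minimizer, so $b_0(\hat c)=0$. Combine
(\ref{loops}) for $m=1$ with (\ref{linear}) and (\ref{b1}) to obtain
\[
\hat c-\cml=\eps^2a_T^{-1}\,\CD\CB(X,c_*)+O(\eps^3).
\]
Lemma~\ref{l:limits} gives (\ref{law}). The rest of
Theorem~\ref{t:bias} follows from Theorem~\ref{t:ml}(a).

By Lemma~\ref{l:loc}, $\hat a=a_T+O(\eps T)$. By (\ref{loops}) and
(\ref{linear}), one step of (\ref{newton}) takes $c$ to a point within
$C\eps|c-\cml|+C\eps^{2m+2}$ of $\cml$. The initial distance is
$O(\eps^2)$. So the iterates stay in the ball, and after $2m$ steps the
distance is $O(\eps^{2m+2})$.
\end{pf}

\begin{pf}[Proof of Corollary~\ref{c:fixed}]
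Since $U$ is open, (I) holds for all small $\eps$ with common constants.
Theorem~\ref{t:ml} gives the statement about $\cml$. Suppose that
$\hat c$ were consistent at each of a sequence of values $\eps_j\to0$. We
could then choose $T_j$ so large that (I) and (E) hold,
$\eps_j^2T_j\to\infty$ and $\hat c-c_*=o_P(\eps_j^2)$. This contradicts
Theorem~\ref{t:bias}.
\end{pf}

\paragraph{Nonvanishing of the displacement.}
We use the following form of the theorem of De Philippis and Rindler on
normal currents \cite{DR}. \emph{Let $\bar\mu$ be a singular Radon
measure on $\R^n$. Let $F_1,\dots,F_n$ be locally bounded Borel vector
fields such that each $\dv(F_i\bar\mu)$ is a Radon measure. Then
$F_1(x),\dots,F_n(x)$ are linearly dependent for $\bar\mu$-almost every
$x$.}

\begin{pf}[Proof of Theorem~\ref{t:generic}]
Along a true orbit and for $t\in(0,1)$, define the quadratic form
\[
Q[v]=\min\Bigl\{\int_t^\infty|\dot\delta-DK\delta|^2ds
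+\rho\sum_{k>t}|Dh\,\delta_k|^2:\ \delta\in H^1(t,\infty),\ \delta_t=v\Bigr\}.
\]
Define $P$ in the same way on $(-\infty,t)$. By (O) these problems are
coercive. So $P$ and $Q$ are bounded, $P+Q\ge\kappa$, and both are real
analytic in $\rho>0$. All this holds uniformly in the orbit and in $t$,
locally in $\rho$.

Write $(\delta,\pi)$ for a variation of $(x,p)$. The minimizers show that
the stable and unstable spaces of (\ref{ham}) are $\pi=-Q\delta$ and
$\pi=P\delta$. The projection $\Pi$ onto the second along the first has
the diagonal blocks $(P+Q)^{-1}Q$ and $P(P+Q)^{-1}$.

Consider a uniformly hyperbolic cocycle over a fixed base, whose matrices
$\mathsf T_c$ depend smoothly on $c$. Then
$\Lambda'=\EE\tr(\Pi\,\mathsf T^{-1}\partial_c\mathsf T)$ \cite{Ruelle}.
To see this, write the perturbed unstable space as a graph over the
unperturbed one. To first order, only the unstable diagonal block
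contributes to the determinant.

For the family $K+cF$, the derivative $\partial_c(x^c,p^c)$ at $c=0$
solves the linearized system with the forcing $(F,0)$. By hyperbolicity
it is $O(\|F\|_\infty)$. The $c$-derivative of the coefficient matrix of
the linearized system is therefore
$\operatorname{diag}(DF,-DF^\top)+O(\|F\|_\infty)$. That of the kicks is
$O(\|F\|_\infty)$. Duhamel's formula gives
\begin{equation}\label{top}
\Lambda'(0)=\int\tr(\bar M\,DF)\,d\bar\mu+O(\|F\|_\infty),\qquad
M=(P+Q)^{-1}(Q-P).
\end{equation}
Here $\bar M(x)$ is the conditional mean of $M$ given $x_t=x$, when
$x_0\sim\mu$ and $t$ is uniform on $(0,1)$.

Call $\rho$ \emph{exceptional} if $\Lambda'(0)=0$ for every $F$. In that
case (\ref{top}) shows that $\dv(F_i\bar\mu)$ is a measure for each
column $F_i$ of $\bar M$. Also $\dv(K\bar\mu)=0$. Apply the quoted
theorem to each choice of $n$ of these $n+1$ fields. It follows that, at
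almost every point, they do not span $\R^n$.

Let $\R^n=E^s\oplus\R K\oplus E^u$ be the Oseledets splitting of the flow
of $K$ at $x$. Let $\mathsf d(x,\rho)$ be the determinant of the
$E^s\oplus E^u$ block of $\bar M$. It is analytic in $\rho$. We have
shown that it vanishes for almost every $x$ if $\rho$ is exceptional.

We claim that $|\mathsf d(x,\rho)|\to1$ as $\rho\to0$, for almost every
$x$. The constants below depend on $x$, but not on $t$ or $\rho$. For
$v\in E^s$, the solution of $\dot\delta=DK\delta$ decays exponentially,
so $Q[v]\le C\rho|v|^2$. If a covector $\theta$ annihilates
$E^s\oplus\R K$, the solution of $\dot\theta=-DK^\top\theta$ decays
exponentially. For every $v$ and every admissible $\delta$, we then have
\[
\theta\cdot v=-\int_t^\infty\theta_s\cdot(\dot\delta-DK\delta)\,ds .
\]
Hence $Q[v]\ge\kappa|v^u|^2$. Reversing time gives $P[v]\le C\rho|v|^2$
on $E^u$, and $P[v]\ge\kappa|v^s|^2$ for all $v$.

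For $v\in E^s$, write $Mv=-v+2y$ with $y=(P+Q)^{-1}Qv$. Then
\[
(P+Q)[y]=y\cdot Qv\le Q[y]^{1/2}Q[v]^{1/2},
\]
so $(P+Q)[y]\le Q[v]$. It follows that $|y^s|+|y^u|\le C\sqrt\rho\,|v|$.
In the same way, for $v\in E^u$ we have $Mv=v+O(\sqrt\rho\,|v|)$ modulo
$\R K$. Averaging over $t$ proves the claim.

Suppose that distinct exceptional values $\rho_j$ converged to a finite
limit. Choose $x$ for which the claim holds and all the
$\mathsf d(x,\rho_j)$ vanish. If the limit is zero, this contradicts the
claim. If it is positive, then $\mathsf d(x,\cdot)$ vanishes identically
by analyticity, which again contradicts the claim.
\end{pf}

\begin{thebibliography}{99}
\bibitem{SLM} V.~N. Smelyanskiy, D.~G. Luchinsky, and M.~Millons,
\emph{Identification of nonlinear noisy dynamics of an ecosystem from
observations of one of its trajectory components},
arXiv:physics/0601004 (2006).
\bibitem{Tremolet} Y.~Tr\'emolet, Q. J. R. Meteorol. Soc. \textbf{132},
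2483 (2006).
\bibitem{Abarbanel} H.~D.~I. Abarbanel, \emph{Predicting the Future}
(Springer, 2013).
\bibitem{Dutra} D.~A. Dutra, \emph{Maximum a posteriori joint state path
and parameter estimation in stochastic differential equations},
arXiv:1704.01847.
\bibitem{Takens} F.~Takens, Lecture Notes in Math. \textbf{898}, 366
(1981).
\bibitem{ACT} A.~Arneodo, P.~Coullet, and C.~Tresser, J. Stat. Phys.
\textbf{27}, 171 (1982).
\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}
(Cambridge University Press, 1998).
\bibitem{NS} J.~Neyman and E.~L. Scott, Econometrica \textbf{16}, 1
(1948).
\bibitem{Yeredor} A.~Yeredor, IEEE Trans. Signal Process. \textbf{48},
3484 (2000).
\bibitem{LK} J.~Lember and A.~Koloydenko, Bernoulli \textbf{14}, 180
(2008).
\bibitem{AF} Y.~Amemiya and W.~A. Fuller, Ann. Statist. \textbf{16}, 147
(1988).
\bibitem{JL} M.~R. James and F.~Le Gland, Appl. Math. Optim.
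\textbf{32}, 47 (1995).
\bibitem{JP} J.~L. Jensen and N.~V. Petersen, Ann. Statist. \textbf{27},
514 (1999).
\bibitem{DMR} R.~Douc, \'E.~Moulines, and T.~Ryd\'en, Ann. Statist.
\textbf{32}, 2254 (2004).
\bibitem{MMNP} K.~McGoff, S.~Mukherjee, A.~Nobel, and N.~Pillai, Ann.
Statist. \textbf{43}, 1 (2015).
\bibitem{TMB} K.~Kristensen, A.~Nielsen, C.~W. Berg, H.~Skaug, and B.~M.
Bell, J. Stat. Softw. \textbf{70}(5), 1 (2016).
\bibitem{SM} Z.~Shun and P.~McCullagh, J. R. Stat. Soc. B \textbf{57},
749 (1995).
\bibitem{Ogden} H.~E. Ogden, Biometrika \textbf{104}, 153 (2017).
\bibitem{Helffer} B.~Helffer, \emph{Semiclassical Analysis, Witten
Laplacians, and Statistical Mechanics} (World Scientific, 2002).
\bibitem{Kifer} Yu.~I. Kifer, Theory Probab. Appl. \textbf{21}, 513
(1976).
\bibitem{WHB} Q.~Wang, R.~Hu, and P.~Blonigan, J. Comput. Phys.
\textbf{267}, 210 (2014).
\bibitem{GG} M.~Giaquinta and E.~Giusti, Acta Math. \textbf{148}, 31
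(1982).
\bibitem{SW} R.~H. Swendsen and J.-S. Wang, Phys. Rev. Lett.
\textbf{57}, 2607 (1986).
\bibitem{Sheffield} S.~Sheffield, \emph{Random Surfaces}, Ast\'erisque
\textbf{304} (2005).
\bibitem{Johansson} K.~Johansson, Duke Math. J. \textbf{91}, 151 (1998).
\bibitem{Gobet} E.~Gobet, Bernoulli \textbf{7}, 899 (2001).
\bibitem{BT} S.~V. Bolotin and D.~V. Treschev, Russ. Math. Surv.
\textbf{65}, 191 (2010).
\bibitem{Ruelle} D.~Ruelle, Adv. Math. \textbf{32}, 68 (1979).
\bibitem{DR} G.~De Philippis and F.~Rindler, Ann. of Math.
\textbf{184}, 1017 (2016).
\end{thebibliography}

\end{document}
```

Typographical correction: in the statement of Theorem 3, `\bar\m\u` should read `\bar\mu`.
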